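# Scheduling Equal, Fully Rated Storage Devices for Peak Shaving with Minimal Charging Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peak shaving with the fewest switches between charging and discharging is known to be polynomially solvable for one storage device and NP-hard for several, even if they are equal. We ask whether the difficulty comes from sharing energy among the devices or from sharing power. We call a system of equal, lossless devices *fully rated* if the power limit of each device covers either the largest flow that the system may exchange in one time interval or the device's own capacity. We show that fully rated systems can be scheduled optimally in polynomial time, for any number of devices and any initial states. If the total flow is prescribed, a first-in first-out rule that uses no forecast is exactly optimal at every moment. Neither the rating nor the equality of the devices can be relaxed by a constant factor. For every ε > 0, the problem is NP-hard for two equal devices when the flow may exceed the power limit by a factor 1 + ε, and NP-hard without binding power limits when the capacities may differ by a factor 1 + ε. Finally, in a fully rated system, some schedule with the fewest switches has at most twice the minimal energy throughput. No smaller factor holds for all numbers of devices.

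**Keywords:** electrical energy storage; peak shaving; charging cycles; polynomial time algorithm; online scheduling; NP-hardness

## 1. Introduction

Storage can keep the flow through a transformer or cable within its limits, but doing so wears the storage. A large installation usually consists of several equal units, and its operator may decide which unit absorbs or delivers each amount of energy. This decision matters for wear. A single battery has to follow every reversal of the flow, whereas two batteries can serve many reversals while one only charges and the other only discharges.

Nykamp *et al.* [1] proposed minimizing the number of charging cycles in peak shaving. Van der Klauw, Hurink and Smit [2] studied the complexity of this problem, which they call *minCC*. For a single device, they gave a polynomial algorithm that also minimizes the energy throughput. For two or more equal devices, they proved NP-hardness. Their reduction repeatedly forces all devices to charge at full power simultaneously. This need not be possible in a given installation, for instance when battery strings share one converter and each string can carry the whole converter flow. We therefore ask: *is minCC still hard if several devices are needed only for their capacity, and never for their power?*

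Letting batteries take turns is an established idea. Yao *et al.* [3] use a pair of batteries with exchanging roles at a wind farm. Savkin *et al.* [4] size a system of parallel batteries under a monotonic charging strategy. Bhat *et al.* [5] impose full cycles on two alternating batteries in a communication system. In these works, the operating pattern is a design choice or a constraint. Priority rules for dividing a flow among devices have also been analyzed for other purposes, namely realizability [6] and unserved energy [7].

The closest mathematical relative of our online result is the greedy sweep of Baryshnikov and Ghrist [8], which writes a function on the line as a sum of the fewest unimodal functions. Govc [9] derived this sweep from the Jordan decomposition. That problem corresponds to a prescribed flow and an unlimited supply of empty devices of unlimited capacity, and our two counters play a role similar to that of the two monotone parts in the Jordan decomposition. To our knowledge, no exact polynomial algorithm for *minCC* was known for a comparable class of instances with several devices.

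We work in the lossless model of [2] and obtain the following results:

- For any number of equal, fully rated devices, *minCC* is solvable in polynomial time (Theorem 9).
- For such devices and a prescribed total flow, a rule without forecasts minimizes both the switches and the throughput (Theorem 6 and Corollary 10).
- The problem becomes NP-hard if either the rating condition or the equality of the capacities is relaxed by any fixed factor (Theorems 1 and 2).
- For equal, fully rated devices, the minimal number of switches can be attained with at most twice the minimal throughput. The constant two is best possible over all numbers of devices (Theorem 11 and Example 1).

Section 2 states the model, and Section 3 contains the hardness results. Section 4 reduces a fully rated system to two counters and derives the algorithms. Section 5 compares the two wear measures, and Section 6 concludes.

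## 2. Model Description

There are $T$ time intervals and $I$ devices. Device $i$ has capacity $C_i>0$, power limit $P_i$ and initial state of charge $x_{i,0}\in[0,C_i]$. A *schedule* specifies the energy $s_{i,t}$ that enters device $i$ in interval $t$, where negative values denote discharging. Thus, $x_{i,t}=x_{i,t-1}+s_{i,t}$. The totals $e_t=\sum_i s_{i,t}$ form the *profile* of the schedule.

The grid flow $F_t-e_t$ has to lie between given bounds $LB_t$ and $UB_t$. With $A_t=F_t-UB_t$ and $B_t=F_t-LB_t$, the constraints are, for all $i$ and $t$:

$$A_t\le e_t\le B_t, \tag{1}$$

$$|s_{i,t}|\le P_i, \tag{2}$$

$$0\le x_{i,t}\le C_i. \tag{3}$$

We call $[A_t,B_t]$ the *window* of interval $t$. All data are rational. Since (3) implies $|e_t|\le\sum_i C_i$, we may assume that the windows are non-empty and lie within these bounds. The profile is *prescribed* if $A_t=B_t$ for all $t$.

Each device is in *charging mode* or in *discharging mode*, and its initial mode is part of the input. It is in charging mode if $s_{i,t}>0$, it is in discharging mode if $s_{i,t}<0$, and it keeps its mode if $s_{i,t}=0$. A change into charging mode is an *up-switch*, and the opposite change is a *down-switch*. Two switches make one charging cycle. Problem *minCC* asks for a schedule that satisfies (1)–(3) with the fewest switches in total. The *throughput* of a schedule is $\sum_{i,t}|s_{i,t}|$.

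Let $W=\max_t\max\{|A_t|,|B_t|\}$. An instance is *fully rated* if all devices have the same capacity $C$ and the same power limit $P$, and

$$P\ge\min\{C,W\}. \tag{4}$$

The initial states and modes may differ between devices. Every feasible single-device instance becomes fully rated when its windows are intersected with $[-P,P]$. Hence, this class contains the polynomial case of [2].

## 3. Complexity Results

We first show that the class of fully rated instances borders directly on hard ones. Both reductions start from *balanced partition*: given positive integers $w_1,\dots,w_{2k}$ with sum $M$, decide whether some index set $S$ has $|S|=k$ and $w(S)=M/2$. Here, $w(S)=\sum_{j\in S}w_j$. This problem is NP-complete ([10], problem SP12).

The first reduction borrows from [2] the use of intervals that force every device into charging mode. There, the flow in these intervals is $IP$, which fixes the action of each device. Here, it is only slightly larger than $P$.

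**Theorem 1.** *For every fixed rational $\varepsilon\in(0,1]$, minCC is NP-hard for two equal devices with $W\le(1+\varepsilon)P$.*

**Proof.** Put $v_j=(M+w_j)/(2M)\in(1/2,1)$ and $V=k/2+1/4$, so that $\sum_j v_j=2V$. If $|S|<k$, then $v(S)\le k/2<V$. If $|S|=k$, then $v(S)=V$ exactly when $w(S)=M/2$.

Take $P=1$ and $C=6k$. Both devices start in charging mode with state of charge $2k$. Let

$$L=6k-V-2k\varepsilon,\qquad \delta=\frac{L}{6k}\in(0,1),\qquad \eta=\frac1{6k+1}.$$

The horizon has two parts:

- The first part consists of $2k$ groups of three intervals. Group $j$ has the windows $[-v_j,0]$, $\{v_j\}$ and $\{1+\varepsilon\}$.
- The second part has the prescribed values $-\eta,\delta,-\eta,\dots,\delta,-\eta$, with $6k$ copies of $\delta$, followed by the value $1$. These values sum to $L$.

We claim that $2k+2$ switches suffice if and only if a balanced partition exists.

Suppose that a feasible schedule has at most $2k+2$ switches. In the last interval of each group, both devices charge at least $\varepsilon$. Let $S$ be the set of groups in which some device discharges. Each such group contains at least two switches, and the second part contains at least one. Hence, $|S|\le k$. The energy stored at the end of the horizon is at least

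$$4k+2V+2k(1+\varepsilon)-v(S)+L=12k+V-v(S).$$

The total capacity is $12k$, so $v(S)\ge V$. Consequently, $|S|=k$, and the second part contains at most two switches.

Some device charges in the last interval and therefore makes an even number of switches in the second part. It follows that one of the two devices, say device 1, makes none there. Device 2 must then discharge in every interval with value $-\eta$. It cannot charge between these intervals, as that would take three switches. Thus, device 1 absorbs at least $L$ in the second part, and it holds at most $6k-L=V+2k\varepsilon$ after the first part.

On the other hand, the state of device 1 changes by at least $-1+(v_j-1)+\varepsilon$ in a group $j\in S$, and by at least $\varepsilon$ in any other group. After the first part, it therefore holds at least $v(S)+2k\varepsilon$. This gives $v(S)\le V$, so $S$ is a balanced partition.

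Conversely, let $S$ be a balanced partition. In group $j$, choose the three pairs $(s_{1,t},s_{2,t})$ as

$$(-1,\,1-v_j),\ (v_j-1,\,1),\ (\varepsilon,1)\quad\text{if } j\in S,$$

$$(0,0),\ (0,v_j),\ (\varepsilon,1)\quad\text{if } j\notin S.$$

During the first part, device 1 stays in $[0,4k]$, makes $2k$ switches and ends at $6k-L$. Device 2 rises monotonically to $6k$. In the second part, assign the values $\delta$ to device 1 and all other values to device 2. This is feasible and adds two switches. □

**Theorem 2.** *For every fixed rational $\varepsilon\in(0,1]$, minCC with $I$ part of the input is NP-hard even if $T=2$, the profile is prescribed, $P_i\ge C_i$ for all $i$, and $\max_i C_i\le(1+\varepsilon)\min_i C_i$.*

**Proof.** Let $\Gamma=2M/\varepsilon$. For $j=1,\dots,2k$, device $j$ has $P_j=C_j=\Gamma+2w_j$ and starts in discharging mode with $x_{j,0}=w_j$. Prescribe $e_1=k\Gamma+M/2$ and $e_2=-M/2$.

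Given a balanced partition $S$, fill the devices in $S$ in the first interval and empty the others in the second. This takes $k$ switches.

Conversely, consider a feasible schedule with at most $k$ switches, and let $S$ be the set of devices that charge in the first interval. Then, $|S|\le k$ and $|S|\Gamma+w(S)\ge k\Gamma+M/2$. Hence, $|S|=k$ and $w(S)\ge M/2$. No switch remains, so the second interval is served by the other devices, which hold at most $M-w(S)$. Thus, $w(S)=M/2$. □

## 4. Minimization of Charging Cycles for Fully Rated Devices

From now on, all devices have capacity $C$. We first replace the $I$ states of charge and the $I$ modes by a single point in the plane. Afterwards, we optimize the path of this point.

### 4.1. Key Observations

Let $m$ devices start in charging mode and $n=I-m$ in discharging mode, and put $E_0=\sum_i x_{i,0}$. Let $r_1\le\dots\le r_m$ be the values $C-x_{i,0}$ of the first group, and let $r'_1\le\dots\le r'_n$ be the values $x_{i,0}$ of the second. Continue both sequences indefinitely with the value $C$, and define

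$$\alpha_k=r_1+\dots+r_k,\qquad \beta_k=r'_1+\dots+r'_k\qquad(k\ge0).$$

Note that $\alpha_m-\beta_n=mC-E_0$. Let $a(u)$ be the least integer $a\ge0$ with $u\le\alpha_{m+a}$, and let $b(d)$ be the least integer $b\ge0$ with $d\le\beta_{n+b}$.

**Definition 3.** The *notches* are the open sets

$$N_k^+=\{(u,d):u>\alpha_{m+k-1},\ d<\beta_k\},\qquad N_k^-=\{(u,d):d>\beta_{n+k-1},\ u<\alpha_k\}$$

for $k\ge1$. Let $\Omega$ be the complement of their union in the plane. A *counter path* is a sequence of points $(u_t,d_t)\in\Omega$, $t=0,\dots,T$, that starts at $(0,0)$ and is non-decreasing in both coordinates. Its *profile* is given by $e_t=(u_t-d_t)-(u_{t-1}-d_{t-1})$, and its *cost* is $a(u_T)+b(d_T)$.

For example, take $C=1$, one empty device in charging mode and one full device in discharging mode. The non-negative part of $\Omega$ is then the chain of squares $[k,k+1]^2$, $k\ge0$.

In general, $\Omega$ is closed, and a bounded set meets only finitely many notches. With $u$ drawn horizontally, a point stays in $N_k^+$ when moved right or down, and it stays in $N_k^-$ when moved left or up. Hence, every horizontal or vertical line meets $\Omega$ in a closed interval, which may be empty. For $u,d\ge0$, we have

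$$(u,d)\in\Omega\iff d\ge\beta_{a(u)}\ \text{ and }\ u\ge\alpha_{b(d)}. \tag{5}$$

Such a point of $\Omega$ satisfies $u-d\le\alpha_{m+a(u)}-\beta_{a(u)}\le\alpha_m+nC-\beta_n$. Together with the symmetric inequality, this gives

$$0\le E_0+u-d\le IC. \tag{6}$$

Call a profile *admissible* if $0\le E_0+e_1+\dots+e_t\le IC$ for all $t$. By (6), every counter path has an admissible profile.

We now attach counters to a schedule. At a moment when it has made $a$ up-switches and $b$ down-switches, put

$$u=\alpha_{m+a}-\sum_{i\text{ in charging mode}}(C-x_i),\qquad d=\beta_{n+b}-\sum_{i\text{ in discharging mode}}x_i, \tag{7}$$

where $x_i$ is the current state of charge. Exactly $m+a-b$ devices are in charging mode, and therefore

$$u-d=\sum_i x_i-E_0. \tag{8}$$

**Lemma 4.** *Let a schedule satisfy (3), and let $a_t$ and $b_t$ be its numbers of up-switches and down-switches in the first $t$ intervals. Its counters form a counter path with the same profile, and $a(u_t)\le a_t$ and $b(d_t)\le b_t$ for all $t$.*

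**Proof.** Initially, $u=d=0$, and the profiles agree by (8). Within each interval, perform the switches first and exchange the energy afterwards. An up-switch of device $i$ raises both counters by $x_i$, and a down-switch raises both by $C-x_i$. Charging raises $u$, and discharging raises $d$. Thus, the counters never decrease. The inequalities $a(u_t)\le a_t$ and $b(d_t)\le b_t$ follow directly from (7).

Call a maximal period that a device spends in charging mode a *run*. Give it the weight $C-x_{i,0}$ if it is in progress at time zero, and the weight $C$ otherwise. The runs started up to time $t$ have the weights $r_1,\dots,r_{m+a_t}$, with sum $\alpha_{m+a_t}$. For a run still in progress, $C-x_{i,t}$ is at most its weight. Hence, $u_t$ is at least the total weight of the completed runs. There are $b_t$ of these, so $u_t\ge\alpha_{b_t}\ge\alpha_{b(d_t)}$. Symmetrically, $d_t\ge\beta_{a(u_t)}$. Now, (5) gives $(u_t,d_t)\in\Omega$. □

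Lemma 4 covers all schedules, including those that transfer energy between devices. For the converse, we use Algorithm 1, which makes no such transfers and needs no knowledge of later intervals.

**Algorithm 1** Dividing an admissible profile among the devices.

1. Put the devices in charging mode in a queue $Q^+$, fullest first. Put the others in a queue $Q^-$, emptiest first.
2. For $t=1,\dots,T$:
   - If $e_t>0$, store $e_t$ by filling the devices of $Q^+$ from front to back. Whenever energy remains and $Q^+$ has no free space, move the first device of $Q^-$ to the back of $Q^+$.
   - If $e_t<0$, deliver $|e_t|$ by emptying the devices of $Q^-$ from front to back. Whenever demand remains and $Q^-$ holds no energy, move the first device of $Q^+$ to the back of $Q^-$.

**Lemma 5.** *For an admissible profile, Algorithm 1 produces a schedule with this profile that satisfies (3) and $\sum_i|s_{i,t}|=|e_t|$ for all $t$. If $(u'_t,d'_t)$ is any counter path with the same profile, then the counters and switch counts of this schedule satisfy*

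$$u_t\le u'_t,\qquad d_t\le d'_t,\qquad a_t\le a(u'_t),\qquad b_t\le b(d'_t).$$

**Proof.** Both queues remain sorted. Suppose that energy remains and $Q^+$ has no free space. By admissibility, some device in $Q^-$ is not full, so the first one is not full. After being moved, it charges a positive amount in the current interval. The discharging case is symmetric. Thus, the algorithm is well defined, and its moves are exactly the switches of the schedule. All devices used in one interval work in the same direction, which proves the first statement.

We prove the inequalities by induction on $t$. They hold at $t=0$ and persist if $e_t=0$. By symmetry, assume that $e_t>0$. We show that $d\le d'_t$ holds throughout interval $t$. It holds at the start, and filling a device does not change $d$.

Consider a move in this interval, and let it be the $k$-th up-switch overall. Just before it, all devices in $Q^+$ are full, so $u=\alpha_{m+k-1}$. Part of $e_t$ has not yet been stored, so (8) gives $u-d<u'_t-d'_t$. Since $d\le d'_t$, we obtain $u'_t>\alpha_{m+k-1}$. Therefore,

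$$a(u'_t)\ge k\qquad\text{and}\qquad d'_t\ge\beta_k. \tag{9}$$

If the moved device is empty, $d$ does not change. If it is not empty, we claim that $d=\beta_k$ after the move. This device was the $k$-th to enter $Q^-$, and $n+b$ entries have occurred so far, counting the initial members. There are two cases.

*Case 1: no device is behind it.* Then, $k=n+b$, and $Q^-$ has no members after the move. Thus, $d=\beta_k$ by (7).

*Case 2: some device is behind it.* A device joins $Q^-$ only when all members are empty, and members of $Q^-$ never gain energy. Hence, the devices behind the moved one are initial members, and $b=0$. None of them has been discharged, because a non-empty device was always ahead of them. They hold $r'_{k+1},\dots,r'_n$, so again $d=\beta_k$.

By (9), the inequality $d\le d'_t$ is preserved. At the end of the interval, $u_t-d_t=u'_t-d'_t$, so $u_t\le u'_t$ as well. The bounds on $a_t$ and $b_t$ follow from (9), the induction hypothesis and the monotonicity of the path. □

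**Theorem 6.** *Let all devices have the same capacity.*

*(i) For every admissible profile and every $t$, Algorithm 1 makes no more up-switches and no more down-switches in the first $t$ intervals than any schedule that satisfies (3) and has the same profile.*

*(ii) For a fully rated instance, the optimal value of minCC is the least cost of a counter path whose profile satisfies (1). Algorithm 1 turns the profile of a cheapest such path into an optimal schedule. If no such path exists, the instance is infeasible.*

**Proof.** For (i), apply Lemma 4 to the competing schedule and Lemma 5 to the resulting path.

For (ii), Lemma 4 maps every feasible schedule to a path whose cost is at most the number of switches. Conversely, Lemma 5 maps every path whose profile satisfies (1) to a schedule whose number of switches is at most the cost. This schedule satisfies (1) and (3). It also satisfies (2), since $|s_{i,t}|\le\min\{C,|e_t|\}\le P$ by (4). □

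### 4.2. Algorithm

It remains to choose the profile within the windows. We do so by propagating the set of reachable counter values through time. As $\Omega$ is not convex, this set can break into pieces, and the main task is to bound their number.

We first remove the forced part of the flow, following the naive local schedule of [2]. Let $c_t$ be the point of $[A_t,B_t]$ closest to zero, and put

$$U_t=\sum_{\tau\le t}\max\{c_\tau,0\},\qquad D_t=\sum_{\tau\le t}\max\{-c_\tau,0\}.$$

At time $t$, we use the coordinates $(p,q)=(u-U_t,\,d-D_t)$. In these coordinates, $\Omega$ becomes $\Omega_t=\Omega-(U_t,D_t)$, and the notches are shifted accordingly.

A non-negative increment $(\Delta u,\Delta d)$ with $\Delta u-\Delta d\in[A_t,B_t]$ automatically satisfies $\Delta u\ge\max\{c_t,0\}$ and $\Delta d\ge\max\{-c_t,0\}$. In the new coordinates, the permitted increments therefore form the set

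$$M_t=\{(p,q):p,q\ge0,\ A_t-c_t\le p-q\le B_t-c_t\}.$$

This set is convex and contains the origin. The set $R_t$ of points reachable at time $t$ is given by

$$R_0=\{(0,0)\},\qquad G_t=R_{t-1}+M_t,\qquad R_t=G_t\cap\Omega_t. \tag{10}$$

Write $\pi(p,q)=p-q$, and call the lines on which $\pi$ is constant *diagonals*. For a set $Z$, let $Z^\uparrow=Z+\{(w,w):w\ge0\}$. Then, $M_t^\uparrow=M_t$ and $G_t^\uparrow=G_t$.

A *hook* $h$ consists of a corner point, a horizontal arm of length $\lambda\ge0$ going right from the corner, and a vertical arm of length $\mu\ge0$ going up from it. In particular, points and closed horizontal or vertical segments are hooks. Relative to the corner,

$$h^\uparrow=\{(p,q):p,q\ge0,\ -\mu\le p-q\le\lambda\}.$$

Let $h'$ arise from $h$ by lengthening the horizontal arm by $B_t-c_t$ and the vertical arm by $c_t-A_t$. Then,

$$h+M_t=h^\uparrow+M_t=(h')^\uparrow. \tag{11}$$

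The first equality holds because $M_t^\uparrow=M_t$. In the second, one inclusion follows by adding the defining inequalities, and the other follows from $h'\subseteq h+M_t$.

Algorithm 2 represents $R_t$ by a list $\mathcal L_t$ of hooks. Put $\kappa=I(T+1)$.

**Algorithm 2** Minimizing charging cycles for a fully rated instance.

1. Let $\mathcal L_0$ contain only the hook $\{(0,0)\}$.
2. For $t=1,\dots,T$:
   - (a) Lengthen the hooks of $\mathcal L_{t-1}$ as in (11), and call the resulting list $\mathcal L'$.
   - (b) Let $\mathcal L_t$ consist of the non-empty sets $h\cap\Omega_t$ with $h\in\mathcal L'$.
   - (c) For each line $\ell$ of the form $p=\alpha_k-U_t$ or $q=\beta_k-D_t$ with $1\le k\le\kappa$, compute the segments $h^\uparrow\cap\ell\cap\Omega_t$ for $h\in\mathcal L'$. Add the connected components of their union to $\mathcal L_t$.
3. If $\mathcal L_T$ is empty, report infeasibility. Otherwise, choose a corner $(p,q)$ of a hook in $\mathcal L_T$ that minimizes $a(p+U_T)+b(q+D_T)$.
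4. Trace a path back from this corner, and apply Algorithm 1 to its profile.

**Lemma 7.** *The members of $\mathcal L_t$ are hooks contained in $R_t$, and $R_t^\uparrow=\bigcup_{h\in\mathcal L_t}h^\uparrow$. The segments added for a line $\ell$ in Step 2(c) are the components of $R_t\cap\ell$.*

**Proof.** We use induction, the case $t=0$ being clear. By (10), (11) and the induction hypothesis, $G_t=\bigcup_{h\in\mathcal L'}h^\uparrow$. This proves the last statement. It also shows that $R_t$ is closed and contains every member of $\mathcal L_t$.

Next, let $h\in\mathcal L'$. If its corner lies in $\Omega_t$, each arm meets $\Omega_t$ in a segment containing the corner. If the corner lies in a notch of type $N^+$, so does the whole horizontal arm, and at most a vertical segment remains. For a notch of type $N^-$, at most a horizontal segment remains. Thus, $h\cap\Omega_t$ is a hook or is empty.

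Finally, let $z$ be the lowest point of $R_t$ on some diagonal. We show that $z$ lies on a member of $\mathcal L_t$. If $z$ is also the lowest point of $G_t$ on this diagonal, it lies on a hook of $\mathcal L'$ and is kept in Step 2(b).

Otherwise, the points just below $z$ belong to $G_t\setminus\Omega_t$. By local finiteness, a single notch contains such points arbitrarily close to $z$. By symmetry, let it be $N_k^+$. In the original coordinates, $z=(u,d)$ then has $u>\alpha_{m+k-1}$ and $d\le\beta_k$. Since $z\in\Omega$, we get $d=\beta_k$.

To bound $k$, apply Algorithm 1 to the profile of a path that reaches $z$. By Lemmas 4 and 5, its counters reach a point at or below $z$ on the same diagonal, and hence $z$ itself. Each device switches at most once per interval, so (7) gives $d\le\beta_{n+It}\le\beta_\kappa$. As $\beta$ is strictly increasing from index $n$ on, $k\le\kappa$. Thus, $z$ is included in Step 2(c). □

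To control the size of the lists, we use a fixed grid. The *grid lines* are all lines $p=\alpha_k-U_\tau$ and $q=\beta_k-D_\tau$ with $k\ge0$ and $0\le\tau\le T$. They contain the boundaries of all notches at all times. For a grid line $\ell$, let $H(\ell)$ be the closed half-plane to its left if it is vertical, and below it if it is horizontal.

An *anchor* is the value of $\pi$ at a crossing of two grid lines, that is, a number

$$\alpha_k-\beta_l-U_\tau+D_{\tau'}.$$

The anchors form a discrete set that is unbounded in both directions. The differences $\alpha_k-\beta_l$ with $k\ge m$ or $l\ge n$ lie in at most $I+1$ cosets of $C\mathbb Z$, and there are at most $mn$ other differences. Therefore, a closed interval of length $IC$ contains at most $2(I+1)^2(T+1)^2$ anchors.

**Lemma 8.** *For every $t$ and every grid line $\ell$, each connected component of $\pi(R_t\cap H(\ell))$ contains an anchor. Consequently, $R_t\cap\ell$ has at most $2(I+1)^2(T+1)^2$ components.*

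**Proof.** We prove the first statement by induction on $t$, for all grid lines at once. It holds for $t=0$, because zero is an anchor.

*Step 1: from $R_{t-1}$ to $G_t$.* Let $z\in G_t\cap H(\ell)$, and write $z=z_0+v$ with $z_0\in R_{t-1}$ and $v\in M_t$. The set $M_t$ is convex and contains the origin, and $v$ is non-negative. Hence, the whole segment from $z_0$ to $z$ lies in $G_t\cap H(\ell)$. By induction, $\pi(z_0)$ is connected to an anchor within $\pi(R_{t-1}\cap H(\ell))$. Since $R_{t-1}\subseteq G_t$, every component of $\pi(G_t\cap H(\ell))$ contains an anchor. Moreover, $G_t^\uparrow=G_t$ implies

$$\pi(G_t\cap H(\ell))=\pi(G_t\cap\ell). \tag{12}$$

*Step 2: from $G_t$ to $R_t$.* Let $y\in\pi(R_t\cap H(\ell))$ be a point that is not an anchor. Let $J$ be the open interval between consecutive anchors that contains $y$.

On the diagonal $\pi=y$, take the highest point $z$ of $\Omega_t\cap H(\ell)$. It exists because this part of the diagonal is non-empty, closed and bounded above. It lies at or above a point of $R_t$, so $z\in G_t$. It also lies on $\ell$ or on the boundary of a notch, and hence on some grid line $\ell'$.

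By Step 1 and (12), applied to $\ell'$, the set $\pi(G_t\cap\ell')$ contains the closed interval from $y$ to an anchor. It therefore contains the closed interval from $y$ to an endpoint $y^*$ of $J$. Let $\sigma\subseteq G_t$ be the corresponding segment of $\ell'$.

No two distinct grid lines meet in the strip $\pi^{-1}(J)$. Along $\ell'$, membership in $H(\ell)$ and in each notch is therefore constant within this strip. Since $z\in\Omega_t\cap H(\ell)$, the part of $\sigma$ in the strip lies in $\Omega_t\cap H(\ell)$. By closedness, so does its remaining endpoint. Thus, $\sigma\subseteq R_t\cap H(\ell)$, and $y$ is connected to the anchor $y^*$. This completes the induction.

For the second statement, (6) shows that $\pi(R_t)$ lies in an interval of length $IC$. This bounds the number of components of $\pi(R_t\cap H(\ell))$. Using $G_t^\uparrow=G_t$ once more, we have

$$\pi(R_t\cap\ell)=\pi(R_t\cap H(\ell))\cap\pi(\Omega_t\cap\ell).$$

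The last set is an interval, and intersecting with an interval does not increase the number of components. □

**Theorem 9.** *Algorithm 2 solves every fully rated instance of minCC in polynomial time, with $I$ part of the input and with arbitrary initial states and modes. It uses $O(I^4T^6\log(2IT))$ arithmetic operations and comparisons.*

**Proof.** The cost is non-decreasing in both counters. By Lemma 7, its minimum over $R_T$ is attained at a corner in $\mathcal L_T$, and $\mathcal L_T$ is empty exactly when $R_T$ is.

For Step 4, let $z_t\in R_t$ be given. Choose $h\in\mathcal L_{t-1}$ with $z_t\in h+M_t$, which can be tested by (11). Let $z_{t-1}$ be the point of $h$ whose value of $\pi$ is closest to $\pi(z_t)$. It lies either on the same diagonal as $z_t$ or at the end of an arm, and in both cases (11) gives $z_t-z_{t-1}\in M_t$. Repeating this step yields a cheapest counter path, and Theorem 6(ii) yields an optimal schedule.

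Steps 2(a) and 2(b) do not increase the number of hooks. By Lemmas 7 and 8, Step 2(c) adds $O(I^2T^2)$ hooks for each of $2\kappa=O(IT)$ lines. Every list therefore has $O(I^3T^4)$ members.

By (6), new hooks have coordinates of size $O(ITC)$, and each iteration changes coordinates by $O(IC)$. All coordinates thus have size $O(ITC)$, and only $O(IT)$ notches are relevant. One iteration is dominated by sorting the segments on each line, which takes $O(I^4T^5\log(2IT))$ operations in total.

Finally, every coordinate is an integer combination of the input numbers. Together with the bound on its size, this gives it polynomial encoding length. □

## 5. Comparison of the Two Wear Measures

For one device, a single schedule minimizes both the switches and the throughput ([2], Corollary 10). This remains true for fully rated systems when the profile is prescribed.

**Corollary 10.** *For a feasible, fully rated instance with a prescribed profile, Algorithm 1 minimizes both the number of switches and the throughput on every initial part of the horizon.*

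**Proof.** The statement on switches follows from Theorem 6. Every schedule has throughput at least $|e_t|$ in interval $t$, and Lemma 5 gives equality. □

With general windows, the two objectives can conflict. However, the throughput needed to attain the fewest switches is bounded.

**Theorem 11.** *For every feasible, fully rated instance, one can compute in polynomial time a schedule with the minimal number of switches and at most twice the minimal throughput.*

**Proof.** Let $s$ be the output of Algorithm 2. Consider the feasible schedules $s'$ in which each $s'_{i,t}$ lies between zero and $s_{i,t}$. None of them has more switches than $s$. Choose one with minimal throughput. This is a linear program, because the signs are fixed.

In each interval, all non-zero values $s'_{i,t}$ have the same sign, and $c_t$ lies between zero and their sum $e'_t$. If $e'_t\ne0$, call the fraction $c_t/e'_t$ of each $s'_{i,t}$ *forced* and the rest *optional*. Forced charging totals $U_T$, and forced discharging totals $D_T$.

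Follow the energy through each device in first-in first-out order. Suppose that a positive amount enters optionally and either leaves optionally or stays until the end. Cancel its entry and, if present, its exit. The state of charge decreases only while this amount was in the device, so (3) is preserved. The affected totals move towards $c_t$ without passing it, so (1) is preserved. The throughput decreases, which contradicts the choice of $s'$.

Hence, all optionally charged energy leaves by forced discharging, and optional charging totals at most $D_T$. The same argument, applied to the free space $C-x_{i,t}$, shows that optional discharging totals at most $U_T$. The throughput of $s'$ is therefore at most $2(U_T+D_T)$. Every feasible schedule has throughput at least $\sum_t|c_t|=U_T+D_T$. □

**Example 1.** The factor two cannot be lowered. Take $I\ge2$ devices with $C=P=1$, all in charging mode with $x_{i,0}=1/I$, and the two windows $[0,1]$ and $\{-1\}$. The minimal throughput is one, attained by emptying all devices in the second interval. The minimal number of switches is one, attained by filling a device and then emptying it. In any schedule with one switch, only one device discharges, so it must be full after the first interval. The throughput is then at least $2-1/I$.

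**Example 2.** No bound holds in the other direction, even for two devices. Let both be empty and in charging mode, with $C=P=1$. Take the window $[0,1]$, followed by $N$ copies of the pair of windows $\{1/N\}$, $\{-1/N\}$. The minimal throughput is two, and it requires $e_1=0$. The system is then empty after each pair, so every pair contains a down-switch. Thus, *every* schedule with minimal throughput has at least $N$ switches. In contrast, one switch suffices: fill one device in the first interval, let it do all the discharging, and let the other device do all later charging.

## 6. Conclusions and Discussion

For equal, lossless devices, the hardness of *minCC* is caused by the need to share power. If each device can carry the flow alone, two counters describe the system exactly, whatever the number of devices. Forecasts are then needed only to choose the total flow, since its optimal division among the devices can be found online. Unless P = NP, no exact polynomial algorithm exists once the rating condition or the equality of the capacities is relaxed by a fixed factor.

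The running time in Theorem 9 settles the complexity, but it is high, and we have not tested Algorithm 2 on load data. Algorithm 1 is simple enough for a local controller and can be placed behind any method that selects an admissible total flow. For equal devices that are not fully rated, Algorithm 2 solves the relaxation without (2) and so gives a lower bound on the number of switches.

Our reductions establish only weak NP-hardness. They leave open the case of a fixed number of distinct capacities without binding power limits. The best factor in Theorem 11 for a fixed $I\ge2$ lies between $2-1/I$ and $2$, and we have not determined it. Conversion losses are not covered, because transfers between devices then change the total stored energy, so that the profile no longer determines $u-d$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $[A_t,B_t]$, $W$ | Window for the total flow, and the largest absolute window endpoint |
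| $s_{i,t}$, $x_{i,t}$, $e_t$ | Device flow, state of charge and total flow |
| $u$, $d$, $\Omega$ | The two counters and their permitted region |
| $\alpha_k$, $\beta_k$ | Breakpoints of the counters |
| $c_t$, $U_t$, $D_t$ | Forced flow, and cumulative forced charging and discharging |
| $G_t$, $R_t$ | Reachable shifted counters before and after restriction to $\Omega_t$ |
| $\mathcal L_t$ | List of hooks that represents $R_t$ |
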